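# GEOMETRY-CERTIFIED IDENTIFIABILITY AND ITS SHARP THRESHOLD IN FEATURE SUPERPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low coherence certifies that sparse codes can be decoded. When does it also certify that the fourth cumulant determines the dictionary? We show that the threshold is $\mu_W\|W\|_{\rm op}^2=1+o(1)$ as the coherence $\mu_W$ tends to zero. Below it, the dictionary is determined stably, for all positive weights and against positive decompositions of any length and geometry. Just above it, uniqueness can fail. For tight frames, the coherence certificate at sparsity $s$ therefore implies identifiability up to redundancy $(2+o(1))s$, and no further. At the threshold we exhibit two distant, well-conditioned dictionaries with the same first four cumulants. At every even order $p$, for comparable positive weights and known width, the critical frame bound has order $\mu_W^{-(p-3)}$. For unit weights we also obtain the exact constant at order six.

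## 1 INTRODUCTION

A decoder is much easier to inspect than the set of all models that could have produced its activations. The audit framework of Anonymous (2026) therefore treats decoder geometry and identifiability as separate kinds of evidence. Geometry enters through the recovery certificate $\mu_W<(2s-1)^{-1}$ and the spectrum of the frame operator. Identification rests on a Kruskal condition or on genericity, and estimation depends on a separation margin obtained by compactness.

This paper asks how much of the second kind of evidence is already contained in the first. For $K$ atoms in $\mathbb R^d$, the certificate guarantees Kruskal rank $2s$, which yields identification only for $K\le4s-2$. For tight frames and sparse sources, the true range turns out to be $K\approx2sd$.

We make three contributions. First, coherence and the frame bound alone certify global uniqueness, with explicit stability and no knowledge of the width. Second, the constant in this criterion is optimal, and failure at the threshold is invisible to the framework's recovery, fit and conditioning diagnostics. Third, we determine the corresponding exponent at every even order.

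**Appendix map.** Section A collects notation and two lemmas. Section B proves the fourth-order results, section C treats higher orders, and section D constructs the counterexamples.

## 2 Related Work

**Superposition geometry.** Garg et al. (2026) and Ivanitskiy et al. (2026) study how many features can be read from a given representation. Our question is whether the representation itself is determined.

**Algebraic uniqueness.** At order four, Kruskal's theorem, its coherence form and its generalizations reach $K=O(d)$ (Kruskal, 1977; Lim and Comon, 2014; Lovitz and Petrov, 2023; Sivan, 2026). Generic uniqueness extends to order $d^3$, but does not certify a given dictionary (Chiantini et al., 2017). Rank tests can certify individual instances (De Lathauwer et al., 2007). The standard flattening test needs the matrices $w_kw_k^\top$ to be independent, which already fails for two orthonormal bases.

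**Geometric conditions.** The closest result is Theorem 1.5 of Ma et al. (2016), which uses the same two parameters, coherence $\mu$ and frame bound $\Lambda$. It attains accuracy $\eta$ in polynomial time from a tensor of order $O((1+\log\Lambda)/\log(1/\mu))\log(1/\eta)$. The deterministic frame condition of Kileel et al. (2021) requires $\Lambda<25/24$ at order four, and their overcomplete theorem assumes restricted isometry. Li et al. (2016) exclude longer decompositions of minimal total weight at order three, up to rank about $d^{17/16}$, under an additional Gram condition. None of these locates a threshold.

We borrow the minimum-energy dual polynomial from Li et al., which follows the certificate method of Candès and Fernandez-Granda (2014). Our counterexamples are assembled from classical objects, credited in section D.

## 3 Geometry-Certified Identifiability

### 3.1 Model and Positive Identifiability

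Let $W=[w_1|\cdots|w_K]\in\mathbb R^{d\times K}$ have unit columns. Throughout, $\mu\in(0,1)$ and $\Lambda$ are any bounds with
$$\mu_W=\max_{k\ne l}|\langle w_k,w_l\rangle|\le\mu,\qquad \|W\|_{\rm op}^2\le\Lambda.$$
For a tight frame one may take $\Lambda=K/d$. If $h=W\phi+\xi$ has independent latent coordinates and independent Gaussian noise, its fourth cumulant is
$$\mathcal T=\sum_k\lambda_kw_k^{\otimes4},\qquad \lambda_k={\rm cum}_4(\phi_k).\tag{1}$$
Sparsity fixes the sign of the weights.

**Lemma 3.1 (Sparse sources have positive weight).** *A nonconstant variable with finite fourth moment that is nonzero with probability at most $1/5$ has positive fourth cumulant.*

Call $W$ *positively identifiable* if, for all positive weights, (1) has no other decomposition with positive weights, of any length. Decompositions are compared up to signs, order and merging of repeated atoms.

### 3.2 The Fourth-Order Threshold

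Put $m(x)=\max_k|\langle w_k,x\rangle|$. Partition the unit sphere into cells $V_k$ according to the first index attaining this maximum. Let $\gamma_*$ be the least singular value of the Jacobian of $(\lambda,W)\mapsto\mathcal T$, with columns constrained to the sphere.

**Theorem 3.2 (Identification from two decoder statistics).** *Suppose*
$$\mu\Lambda\le\max\{1/8,\ 1-4\mu^{1/6}\},$$
*and put $\epsilon=1-\mu\Lambda$. Let all $\lambda_k>0$. For any finite nonnegative measure $\rho$ on the sphere, set $E=\int x^{\otimes4}d\rho-\mathcal T$. Then*
$$\int(1-m(x)^2)\,d\rho\le\frac{6d}{\epsilon}\|E\|_F,\qquad \Big(\sum_k(\rho(V_k)-\lambda_k)^2\Big)^{1/2}\le\frac{32d}{\epsilon}\|E\|_F.\tag{2}$$
*In particular, $W$ is positively identifiable. Moreover, $\gamma_*\ge\min\{\sqrt3/2,\ \lambda_{\min}\sqrt{2\epsilon}\}$.*

The hypothesis places no bound on $K$ or on the ratio of the weights. If an estimate of $\mathcal T$ has Frobenius error at most $e$, every nonnegative fit that matches it at least as well as the truth satisfies (2) with $\|E\|_F\le2e$. This covers both sampling error and cross-cumulant bias, and needs no separation margin.

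**Corollary 3.3 (Sharp threshold).** *As $\mu\to0$, the infimum of $\|W\|_{\rm op}^2$ over dictionaries with $\mu_W\le\mu$ that are not positively identifiable is $(1+o(1))/\mu$. As $s\to\infty$, the infimum of $K/d$ over tight frames with $\mu_W<(2s-1)^{-1}$ that are not positively identifiable is $(2+o(1))s$.*

The lower bounds follow from Theorem 3.2. The upper bounds follow from Theorem 4.2(i), taking $q$ to be the least prime above $1/\mu$ or $2s-1$ and using the prime number theorem.

### 3.3 Higher Orders and Signed Weights

**Theorem 3.4 (All even orders).** *Fix an even $p\ge4$, $B\ge1$ and $\epsilon\in(0,1)$, and let $\mu$ be sufficiently small in terms of these. Suppose*
$$\sum_{k=1}^K\lambda_kw_k^{\otimes p}=\sum_{l=1}^{K'}\lambda'_lv_l^{\otimes p},\qquad K'\le K,$$
*where $\lambda_k\in[1,B]$, $\lambda'_l>0$, and the $v_l$ are arbitrary unit vectors. The decompositions coincide under either condition:*

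*(a) $B\mu^{p-3}\Lambda\le1-\epsilon$ and every $\lambda'_l\ge1$;*

*(b) $B\mu^{p-3}\Lambda\le(1-\epsilon)/2$.*

Section 4 shows that the exponent is optimal for every $p$. It also shows that the constant in (a) is optimal for $B=1$ and $p\in\{4,6\}$.

At order four, a third decoder statistic removes the sign restriction. Write $G=W^\top W$, and let $\kappa$ be the least eigenvalue of its entrywise square.

**Proposition 3.5 (Signed weights).** *If*
$$(1+8\mu^2\Lambda)\max\{\mu\Lambda,\ (3+2\mu)/4\}<\kappa,$$
*then for all nonzero weights, (1) is the only real decomposition with at most $K$ terms. This holds for every real equiangular tight frame with $d\ge1600$ and $K\le d^{3/2}-9d$.*

### 3.4 Scope

These are statements about cumulant tensors. The full law of independent non-Gaussian sources can distinguish dictionaries that one cumulant cannot. We claim no efficient algorithm, and the numerical constants are too conservative for the small trained decoders of Anonymous (2026).

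Three questions remain open: competitors of unrestricted length for $p\ge6$, the constant for $p\ge8$, and signed weights without a condition on $\kappa$.

## 4 Counterexamples at the Threshold

Call two inequivalent unit-column dictionaries of the same size *$p$-twins* if $\sum_kw_k^{\otimes p}=\sum_kv_k^{\otimes p}$.

**Theorem 4.1 (Distant twins).** *Let $q\ge2$ be a power of two and $t\in\{2,3\}$. In dimension $q^t$ there are $2t$-twins, each a union of $\prod_{i=1}^{t-1}(q^i+1)$ orthonormal bases with coherence at most $1/q$. They satisfy $|\langle w_k,v_l\rangle|\le q^{-1/2}$ for all $k,l$. For $t=2$ and $q\ge8$, both have $\gamma_*\ge\sqrt3/2$ at unit weights.*

In both cases $\mu^{2t-3}\Lambda=1+O(1/q)$.

**The diagnostics can all pass.** For $t=2$, we have $K=d^{3/2}+d$ and $\mu_W=d^{-1/2}$, which asymptotically meets the Welch bound. Both dictionaries satisfy the recovery certificate for $s\le q/2$. With independent, identically distributed symmetric sources, their first four cumulants agree. The diagonal model fits exactly and the Jacobian is well conditioned. Yet the global separation margin is zero, and every atom of one dictionary is nearly orthogonal to every atom of the other.

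**Theorem 4.2 (Mirror twins).**

*(i) For every prime power $q$, there are tight $4$-twins with coherence at most $1/q$ and $K/d\le q+3$.*

*(ii) For every even $p\ge4$ and all sufficiently small $\mu$, there are tight $p$-twins with coherence at most $\mu$ and $K/d\le C_p\mu^{-(p-3)}$.*

## 5 Conclusion

For independent sparse features, decoder geometry certifies fourth-cumulant identification while coherence times frame bound stays below one, up to a vanishing correction. In that range it also excludes wider competing models and controls global estimation error. Beyond it, even near-optimal coherence, exact fit and good local conditioning do not guarantee uniqueness.

## References

N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.

N. Alon and N. Kahale. Approximating the independence number via the θ-function. *Math. Program.*, 1998.

Anonymous. Support-conditioned recovery and identifiability in neural feature superposition. Under review, 2026.

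A. Calderbank, P. Cameron, W. Kantor, and J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 1997.

P. Cameron, J.-M. Goethals, and J. Seidel. Strongly regular graphs having strongly regular subconstituents. *J. Algebra*, 1978.

E. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.

L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. AMS*, 2017.

L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.

N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

M. Ivanitskiy, J. Jasper, E. King, and D. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

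J. Kileel, T. Klock, and J. Pereira. Landscape analysis of an improved power method for tensor decomposition. arXiv:2110.15821, 2021.

D. Krotov, I. Mogilnykh, and V. Potapov. To the theory of $q$-ary Steiner and other-type trades. *Discrete Math.*, 2016.

J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.

Q. Li, A. Prater, L. Shen, and G. Tang. A super-resolution framework for tensor decomposition. arXiv:1602.08614, 2016.

L.-H. Lim and P. Comon. Blind multilinear identification. *IEEE Trans. Inform. Theory*, 2014.

B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, 2023.

T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980, 2016.

S. Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693, 2026.

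## A Notation and Auxiliary Lemmas

Write $\chi_p=\mu^{p-3}\Lambda$, $\chi=\mu\Lambda$ and $\tau=\mu\sqrt\Lambda$. Note that $\mu\le\tau\le\chi$. Put $S_j(x)=\sum_k\langle w_k,x\rangle^j$. For unit $x$ we have $S_2(x)\le\Lambda$; in particular, $\sum_lG_{kl}^2\le\Lambda$.

The symbol $\circ$ denotes entrywise products and powers. Forms of degree $p$ are identified with symmetric tensors, so that $\langle f,x^{\otimes p}\rangle=f(x)$.

**Lemma A.1 (Power sums).** *For unit $x$ and $j\ge2$,*
$$S_{2j}(x)\le(1-\mu)m(x)^{2j-2}+\mu S_{2j-2}(x).\tag{A.1}$$
*Hence $S_{2j}(x)\le1+\mu^{j-1}\Lambda$ for $j\ge1$. If $x=\alpha w_k+\beta y$, where $\alpha=m(x)$ and $y\perp w_k$ is a unit vector, then*
$$\beta^2S_4(y)\le(1+\mu)\alpha^2+\chi\beta^2.\tag{A.2}$$

*Proof.* Let $a_l=\langle w_l,x\rangle$. For any nonempty index set $A$, Gershgorin's theorem gives $\sum_{l\in A}a_l^2\le1+\mu(|A|-1)$. Thus $\sum_l(a_l^2-\mu)_+\le1-\mu$. Since $S_{2j}-\mu S_{2j-2}=\sum_la_l^{2j-2}(a_l^2-\mu)$, we obtain (A.1). The second claim follows by induction.

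For $l\ne k$, we have $|\beta\langle w_l,y\rangle|\le|a_l|+\alpha\mu\le(1+\mu)\alpha$. Apply (A.1) to $y$ and use $(1-\mu)(1+\mu)^2\le1+\mu$ to obtain (A.2). □

For $Y=[y_1|\cdots|y_K]$, define the tangent form
$$F_Y(x)=\sum_k\langle w_k,x\rangle^{p-1}\langle y_k,x\rangle.$$
Every form $f$ of degree $p$ satisfies
$$\langle f,F_Y\rangle=\frac1p\sum_k\langle\nabla f(w_k),y_k\rangle.\tag{A.3}$$

**Lemma A.2 (Tangent conditioning).** *For $p\ge4$,*
$$p\|F_Y\|_F^2\ge\big(1-\chi_p-(p-1)\mu\chi_p\big)\|Y\|_F^2+(p-1)\sum_k\langle y_k,w_k\rangle^2.$$

*Proof.* By (A.3),
$$p\|F_Y\|_F^2=\sum_{k,l}G_{kl}^{p-1}\langle y_k,y_l\rangle+(p-1)\sum_{k,l}G_{kl}^{p-2}\langle y_l,w_k\rangle\langle y_k,w_l\rangle.$$
Since $\sum_{l\ne k}|G_{kl}|^{p-1}\le\chi_p$, the first sum is at least $(1-\chi_p)\|Y\|_F^2$. The off-diagonal part of the second sum has absolute value at most $\mu^{p-2}\sum_{k,l}\langle y_l,w_k\rangle^2\le\mu\chi_p\|Y\|_F^2$. □

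## B Proofs for Fourth-Order Identifiability

### B.1 Proof of Lemma 3.1

Let the variable $\phi$ have mean $a$, variance $v$, and $\Pr(\phi\ne0)=\pi$. Cauchy–Schwarz gives $a^2\le\pi(v+a^2)$. Therefore
$$\mathbb E[(\phi-a)^2\mathbf 1_{\phi\ne0}]=v-(1-\pi)a^2\ge(1-\pi)v.$$
A second application gives $\mathbb E(\phi-a)^4\ge(1-\pi)^2v^2/\pi\ge3.2v^2$. □

### B.2 Proof of Theorem 3.2

There are two regimes: (I) $\chi\le1/8$, and (II) $\sqrt\mu\le\epsilon^3/64$. In both, $3\mu\chi\le\epsilon/2$, so Lemma A.2 gives
$$4\|F_Y\|_F^2\ge\frac\epsilon2\|Y\|_F^2+3\sum_k\langle y_k,w_k\rangle^2.\tag{B.1}$$
The Jacobian sends $(\dot\lambda,\dot W)$ to $F_Y$ with $y_k=\dot\lambda_kw_k+4\lambda_k\dot w_k$ and $\dot w_k\perp w_k$. This proves the bound on $\gamma_*$.

**The certificate.** Let $F_Y$ now be the orthogonal projection of $\|x\|^4$ onto the space of tangent forms, and set $P=\|x\|^4-F_Y$. Then $\|P\|_F\le\|I\otimes I\|_F=d$. By (A.3), $\nabla P(w_k)=0$, and Euler's identity gives $P(w_k)=0$. We will prove that, on the sphere,
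$$P(x)\ge\frac\epsilon6(1-m(x)^2).\tag{B.2}$$

**Size of the correction.** Write $Y=W+Z$, $C=G^{\circ3}-I$ and $N=G^{\circ2}-I$. The equations $\nabla F_Y(w_k)=4w_k$ read
$$Z+3W\operatorname{diag}(\langle z_k,w_k\rangle)=-4WC-ZC-3W\big(N\circ(Z^\top W)\big).\tag{B.3}$$
Put $\zeta=\max_k\|z_k\|$ and $\omega=\|Z\|_{\rm op}/\sqrt\Lambda$.

Column $k$ on the left has norm at least $\|z_k\|$. Each column of $C$ has Euclidean norm at most $\mu^2\sqrt\Lambda$ and absolute sum at most $\chi$. Each column of $N\circ(Z^\top W)$ has norm at most $\min\{\tau\zeta,\mu^2\|Z\|_{\rm op}\}$. Hence
$$\epsilon\zeta\le4\mu\chi+3\chi\min\{\zeta,\mu\omega\}.\tag{B.4}$$

For unit $a,b\in\mathbb R^K$, Cauchy–Schwarz gives
$$\Big|\sum_{l,k}a_lN_{lk}\langle z_l,w_k\rangle b_k\Big|\le\Big(\sum_{l,k}a_l^2\langle z_l,w_k\rangle^2\Big)^{1/2}\Big(\sum_{l,k}N_{lk}^2b_k^2\Big)^{1/2}\le\chi\zeta.$$
Also $\|C\|_{\rm op}\le\chi$. Taking operator norms in (B.3) therefore yields
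$$\epsilon\omega\le4+6\zeta.\tag{B.5}$$

In regime (I), (B.4) gives $\zeta\le4\mu\chi/(1-4\chi)\le\mu$. In regime (II), (B.4) and (B.5) give $(\epsilon^2-18\mu)\zeta\le16\mu$, so $\zeta\le17\mu/\epsilon^2$. Put $\sigma=\zeta\sqrt\Lambda$.

**Positivity.** Up to sign, write a unit vector as $x=\alpha w_k+\beta y$, as in Lemma A.1, with $\beta\ge0$. We may assume $\beta>0$. Let $c_i$ be the coefficient of $\alpha^{4-i}\beta^i$ in $F_Y(\alpha w_k+\beta y)$. Since $P$ and its gradient vanish at $w_k$,
$$P(x)/\beta^2=(2-c_2)\alpha^2-c_3\alpha\beta+(1-c_4)\beta^2.$$

The $k$th summand of $F_Y$ contributes nothing to $c_2,c_3,c_4$. For $l\ne k$, put $g_l=G_{kl}$ and $b_l=\langle w_l,y\rangle$. The $l$th summand is
$$(\alpha g_l+\beta b_l)^4+(\alpha g_l+\beta b_l)^3\big(\alpha\langle z_l,w_k\rangle+\beta\langle z_l,y\rangle\big).$$
Summing over $l\ne k$, we have
$$\sum g_l^2b_l^2\le\tau^2,\quad \sum g_l^2|b_l|\le\chi,\quad \sum|g_l|b_l^2\le\chi,\quad \sum|b_l|^3\le\sqrt{S_4(y)\Lambda}\le\tfrac32\sqrt\Lambda.$$
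Consequently,
$$|c_2|\le6\tau^2+6\chi\zeta,\qquad |c_3|\le6\tau+3\chi\zeta+\tfrac32\sigma,\qquad c_4\le S_4(y)+\tfrac32\sigma.$$
Using (A.2) and $\alpha\beta\le1/2$,
$$P(x)/\beta^2\ge\min\{1-\mu-|c_2|,\ \epsilon-\tfrac32\sigma\}-\tfrac12|c_3|.$$

In regime (I), each of $\mu,\tau,\chi,\zeta,\sigma$ is at most $1/8$. The minimum is then at least $11/16$, and $|c_3|\le1$.

In regime (II), $\mu\le\tau\le\epsilon^3/64$, $\zeta\le\epsilon/200$ and $\sigma\le17\epsilon/64$. The minimum is then at least $0.6\epsilon$, and $|c_3|\le0.6\epsilon$. Both cases give (B.2).

**Stability.** Put $M=\int(1-m^2)\,d\rho$. Then
$$\epsilon M/6\le\int P\,d\rho=\langle P,E\rangle\le d\|E\|_F,$$
which is the first bound in (2).

On $V_k$, expand $x^{\otimes4}$ in powers of $\beta$. The terms of degree at least two have total squared norm $6\alpha^4\beta^4+4\alpha^2\beta^6+\beta^8\le6\beta^4$. Thus $E=F_{Y'}+R$, where
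$$\|R\|_F\le\sqrt6M,\qquad \langle y'_k,w_k\rangle=\int_{V_k}\alpha^4\,d\rho-\lambda_k.$$
By (B.1) and $0\le1-\alpha^4\le2\beta^2$,
$$\Big(\sum_k(\rho(V_k)-\lambda_k)^2\Big)^{1/2}\le\frac2{\sqrt3}\big(\|E\|_F+\sqrt6M\big)+2M\le2\|E\|_F+5M.$$
This proves the second bound. When $E=0$, the measure is supported on $\{\pm w_k\}$ with the correct masses. □

### B.3 Proof of Proposition 3.5

Since $\kappa>0$, the square flattening of $\mathcal T$ has rank $K$ and range $\mathcal L=\operatorname{span}\{w_kw_k^\top\}$. Every unit atom $v$ of a decomposition with at most $K$ terms therefore satisfies $vv^\top\in\mathcal L$.

Up to sign, write $v=\alpha w_k+\beta y$ as in Lemma A.1, and suppose $\beta>0$. Then
$$A=\alpha(w_ky^\top+yw_k^\top)+\beta yy^\top\in\mathcal L.$$
With $g_l,b_l$ as above, $\langle A,w_lw_l^\top\rangle=2\alpha g_lb_l+\beta b_l^2$, and this vanishes for $l=k$. By Cauchy–Schwarz and (A.2),
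$$\kappa(2\alpha^2+\beta^2)\le\sum_l\langle A,w_lw_l^\top\rangle^2\le\big(2\alpha\tau+\beta\sqrt{S_4(y)}\big)^2\le(1+8\tau^2)\big((\tfrac32+\mu)\alpha^2+\chi\beta^2\big).$$
This contradicts the hypothesis. Every competing atom is therefore some $\pm w_k$, and linear independence determines the weights.

For an equiangular tight frame, take $\mu=d^{-1/2}\le1/40$. Then $\kappa\ge1-\mu^2$ and $\chi\le1-9\mu$, which imply the hypothesis. □

## C Proof of Theorem 3.4

Implied constants depend only on $p,B,\epsilon$. Put $H_{kl}=\langle w_k,v_l\rangle$. Taking traces shows that the two decompositions also agree at every lower even order.

**Matching.** Contract both tensors with $w_k^{\otimes(p-2)}\otimes y^{\otimes2}$, where $y$ is the direction of the component of $v_l$ orthogonal to $w_k$. All terms are nonnegative, so
$$\lambda'_lH_{kl}^{p-2}(1-H_{kl}^2)\le B\mu^{p-2}\Lambda=B\chi_p\mu.\tag{C.1}$$
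This is trivial when that component is zero.

Call $(k,l)$ a *match* if $\lambda'_lH_{kl}^{p-2}\ge1/2$. Every match satisfies
$$1-H_{kl}^2\le(1-\epsilon/2)\mu.\tag{C.2}$$
In case (b), this is immediate from (C.1). In case (a), (C.1) first gives $H_{kl}^2\ge1-2\mu$. Substituting this back, with $\lambda'_l\ge1$, gives (C.2).

For a match $(k,l)$ and $j\ne k$, it follows that
$$|H_{jl}|\le\mu+\sqrt{(1-\epsilon/2)\mu}\le\sqrt\mu.\tag{C.3}$$
In particular, each competitor matches at most one atom.

**Every atom is matched.** Let $U$ be the set of unmatched true atoms, and let $n=|U|$. At most $n$ competitors are unmatched.

An unmatched competitor satisfies $\lambda'_l\max_kH_{kl}^{p-2}\le\theta$, with $\theta=1/2$ in case (b). In case (a), it has $H_{kl}^{p-2}<1/2$ for all $k$, so (C.1) allows $\theta=O(\mu)$.

Apply (A.1) to the subdictionary $U$ for unmatched competitors, and apply (C.3) for matched ones. Using the identities at orders $p$ and $p-2$,
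$$n\le\sum_{k\in U}\sum_l\lambda'_lH_{kl}^p\le n\theta+\mu\sum_{k\in U}\sum_l\lambda'_lH_{kl}^{p-2}=n\theta+\mu\sum_{k\in U}\sum_j\lambda_jG_{kj}^{p-2}.$$
The right side is at most $n(\theta+B\mu+B\chi_p)$. The factor in parentheses is below one in both cases, so $n=0$. Hence $K'=K$, and we may label the matches $(k,k)$.

**Matched atoms coincide.** Write
$$\lambda'_kv_k^{\otimes p}=c_k(w_k+\delta_k)^{\otimes p},\qquad w_k+\delta_k=v_k/H_{kk}.$$
Then $\delta_k\perp w_k$, and (C.2) gives $\|\delta_k\|^2\le\mu$. Also
$$1/4\le c_k=\lambda'_kH_{kk}^p\le\sum_j\lambda_jG_{kj}^p\le2B.$$
The identity at order two gives $\sum_k\lambda'_kv_kv_k^\top\preceq B\Lambda I$. Since $\lambda'_k\ge1/2$, the matrix with columns $\delta_k$ has operator norm $O(\sqrt\Lambda)$.

Set $y_k=(c_k-\lambda_k)w_k+pc_k\delta_k$ and $F=F_Y$. Note that $\|\delta_k\|\le\|y_k\|$. Pairing the two decompositions with $F$ and using (A.3) gives
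$$\|F\|_F^2=-\sum_kc_k\big[F(w_k+\delta_k)-F(w_k)-\langle\nabla F(w_k),\delta_k\rangle\big].$$
Put $e_{kl}=\langle\delta_k,w_l\rangle$, so that $e_{kk}=0$. The right side is a linear combination, with bounded coefficients, of sums
$$\sum_{k\ne l}c_kG_{kl}^{p-1-j}e_{kl}^j\langle y_l,u_k\rangle,\qquad 1\le j\le p-1,$$
where $(u_k)$ is either $(w_k)$ or $(\delta_k)$.

For both choices, $\sum_{k,l}\langle y_l,u_k\rangle^2=O(\Lambda)\|Y\|_F^2$. Lemma A.1 gives
$$\sum_le_{kl}^{2j}\le\|y_k\|^2\mu^{j-1}(1+\mu^{j-1}\Lambda).$$
Therefore
$$\Lambda\sum_{k\ne l}G_{kl}^{2(p-1-j)}e_{kl}^{2j}\le(\chi_p\mu^{p-j}+\chi_p^2\mu^2)\|Y\|_F^2\le2\mu\|Y\|_F^2.$$
Cauchy–Schwarz now yields $\|F\|_F^2=O(\sqrt\mu)\|Y\|_F^2$.

On the other hand, Lemma A.2 gives $p\|F\|_F^2\ge(\epsilon-(p-1)\mu)\|Y\|_F^2$. For small $\mu$ this forces $Y=0$. Thus $\delta_k=0$ and $\lambda'_k=\lambda_k$ for every $k$. □

## D Proofs of the Counterexamples

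Below, $\operatorname{Tr}$ denotes the trace from $\mathbb F_q$ to $\mathbb F_2$.

### D.1 Proof of Theorem 4.1

Consider the quadratic form $(a,b)\mapsto a\cdot b$ on $\mathbb F_q^t\times\mathbb F_q^t$. The $t$-dimensional subspaces on which it vanishes are called *generators*. We use three classical facts.

1. The generators form two families, each of size $\prod_{i=1}^{t-1}(q^i+1)$.
2. The codimension of $L\cap L'$ in $L$ is even within a family and odd across families.
3. Every subspace of dimension below $t$ lies in equally many generators from each family.

The last property makes the two families a subspace trade (Krotov et al., 2016). We pass from generators to bases as in Calderbank et al. (1997).

Let $d=q^t$, with coordinates indexed by $\mathbb F_q^t$. For $u=(a,b)$, define
$$E_ue_x=(-1)^{\operatorname{Tr}(b\cdot x)}e_{x+a}.$$
The matrices $E_u/\sqrt d$ form an orthonormal basis of the matrix space. They satisfy $E_uE_{u'}=\pm E_{u+u'}$, and $\operatorname{tr}E_u=0$ for $u\ne0$. Two of them commute or anticommute according as $\operatorname{Tr}(a\cdot b'+a'\cdot b)$ is zero or one.

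For a generator $L$, the matrices $E_u$ with $u\in L$ are commuting symmetric involutions. Choose a common orthonormal eigenbasis $\mathcal B_L$, with eigenvalues $\varepsilon_v(u)$. Every $E_u$ with $u\notin L$ anticommutes with one of these matrices, so $v^\top E_uv=0$ for $v\in\mathcal B_L$. Hence
$$vv^\top=\frac1d\sum_{u\in L}\varepsilon_v(u)E_u.$$
For $v\in\mathcal B_L$ and $v'\in\mathcal B_{L'}$, this gives $\langle v,v'\rangle^2\le|L\cap L'|/d$.

Take the union of the bases in each family. Fact 2 gives both inner-product bounds. Moreover,
$$\sum_{v\in\mathcal B_L}(vv^\top)^{\otimes t}=d^{-t}\sum_{u_1,\dots,u_t\in L}\operatorname{tr}(E_{u_1}\cdots E_{u_t})\,E_{u_1}\otimes\cdots\otimes E_{u_t}.$$
Only tuples with $\sum_iu_i=0$ contribute. Such a tuple spans a subspace of dimension below $t$, so by fact 3 it occurs equally often in the two families. The two unions are therefore $2t$-twins.

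For $t=2$, the off-diagonal Gram entries within a union are $0$ or $\pm1/q$. Thus
$$G^{\circ3}=(1-q^{-2})I+q^{-2}G\succeq(1-q^{-2})I.$$
Using this in the proof of Lemma A.2 replaces the coefficient of $\|Y\|_F^2$ by $1-(3q+4)/q^2$, which is at least $9/16$ for $q\ge8$. The Jacobian calculation following (B.1) then gives $\gamma_*\ge\sqrt3/2$. □

### D.2 Proof of Theorem 4.2

**Reflection.** Let $u_1,\dots,u_K\in\mathbb R^n$ be a unit tight frame with coherence below one. Suppose $\sum_ku_k^{\otimes j}=0$ for every odd $j<p$. Define
$$w_k^\pm=\frac{(\sqrt n\,u_k,\ \pm1)}{\sqrt{n+1}}.$$
Both dictionaries are tight, with Gram entries $(n\langle u_k,u_l\rangle+1)/(n+1)$. The difference of their order-$p$ tensors involves only odd moments of the $u_k$, so it vanishes. They share no line, because $u_k\ne-u_l$. Hence they are $p$-twins.

**Part (i).** The collinearity graph of the classical generalized quadrangle of order $(q,q^2)$ has $K=(q+1)(q^3+1)$ vertices. Its least eigenspace gives a unit tight frame in dimension $n=q(q^2-q+1)$. Each vector has inner product $-1/q$ with $q(q^2+1)$ others, and $1/q^2$ with the remaining $q^4$ (Cameron et al., 1978).

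The row sums of the Gram matrix and of its entrywise cube are
$$1-(q^2+1)+q^2=0,\qquad 1-\frac{q^2+1}{q^2}+\frac1{q^2}=0.$$
The first and third moments therefore vanish. After reflection, the off-diagonal Gram entries are $(1-n/q)/(n+1)$ and $(1+n/q^2)/(n+1)$. Both have absolute value at most $1/q$. Finally, $K/(n+1)\le(q+1)^2/q\le q+3$.

**Part (ii).** We adapt the BCH sum-set construction of Alon (1994) and Alon and Kahale (1998). Let $r=p-1$, let $q$ be a large power of two, and put
$$g(x)=(x,x^3,\dots,x^{2r-1}),\qquad X_i=\{x\in\mathbb F_q^*:\operatorname{Tr}(x^{2r+1})=i\}.$$
With $n=|X_0||X_1|$, define, for $b\in\mathbb F_q^r$ and $(x,y)\in X_0\times X_1$,
$$u_b(x,y)=n^{-1/2}(-1)^{\operatorname{Tr}(b\cdot(g(x)+g(y)))}.$$

Weil's bound states that $|\sum_x(-1)^{\operatorname{Tr}f(x)}|\le(\deg f-1)\sqrt q$ for polynomials $f$ of odd degree. Expanding the indicator of $X_i$ gives $|X_i|=q/2+O_p(\sqrt q)$. It also bounds the character sum of $b\cdot g$ over $X_i$ by $O_p(\sqrt q)$ when $b\ne0$. Each inner product is a product of two such sums divided by $n$, so the coherence is $O_p(1/q)$.

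An entry of $\sum_bu_b^{\otimes j}$ vanishes unless $\sum_{i\le j}(g(x_i)+g(y_i))=0$. By the BCH bound, the vectors $g(x)$ at any $2r$ distinct nonzero points are independent over $\mathbb F_2$. Since $X_0$ and $X_1$ are disjoint, for $j\le r$ every value must then occur an even number of times among the $x_i$, and likewise among the $y_i$. This is impossible for odd $j$. For $j=2$ it forces equal indices, so the frame is tight.

Reflection now gives $p$-twins with coherence $O_p(1/q)$ and redundancy $q^{p-1}/(n+1)=O_p(q^{p-3})$. Choosing $q$ of order $1/\mu$, with a large enough constant, completes the proof. □
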